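# The Price of Monotonicity in Projected Gradient Methods for Vector Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A step of the projected gradient method for vector optimization solves a minimax problem over the feasible set, which may take many projections. This paper counts the projections needed to reach an $\varepsilon$-critical point and shows that nonmonotonicity provably reduces their number. We consider deterministic methods with arbitrary search directions. They evaluate Jacobians only near the current iterate, their number of oracle calls is bounded independently of the number of variables, and each iterate dominates all iterates that are more than $M$ steps older.

For smooth nonconvex problems with fixed problem constants, in the worst case over ordering cones of arbitrarily large dimension, the optimal number of projections is $\Theta(\varepsilon^{-2}+\varepsilon^{-3}/\sqrt{M+1})$. A new nonmonotone algorithm attains this bound. For strongly convex problems with $m$ objectives and the Pareto order, monotone methods of this kind need $\Omega(\min\{m,\varepsilon^{-2/3}\})$ projections, even at condition number 2. Given the initial gap within a factor of two, the new algorithm needs $O(\log(1/\varepsilon))$. Memory of order $\log(1/\varepsilon)$ is necessary and sufficient for a logarithmic bound that is uniform in $m$.

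**Keywords:** Vector Optimization, Projected Gradient Algorithm, Nonmonotone Method, Oracle Complexity, Linear Convergence

## 1. Introduction

We consider the constrained vector optimization problem (CVOP)
$$\min F(x)\quad\text{s.t.}\quad x\in C,$$
where $C\subset\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. The space $\mathbb R^m$ is ordered by a closed convex pointed cone $K$ with nonempty interior. The choice $K=\mathbb R^m_+$ gives multiobjective optimization, and other cones model trade-offs between criteria [1].

Scalarization requires weights. A weighted sum may be unbounded below, and its minimizer may be worse than the starting point in some objective. Descent methods avoid both difficulties. Fliege and Svaiter [2] studied multiobjective steepest descent. Graña Drummond and Iusem [3] introduced the projected gradient method for (CVOP), with the direction
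$$v(x)=\arg\min_{v\in C-x}\Big\{\tfrac12\|v\|^2+\beta\max_y\langle y,JF(x)v\rangle\Big\},$$
where $y$ ranges over normalized elements of the dual cone. Inexact directions are treated in [4]. Tanabe, Fukuda and Yamashita [5] obtained an $O(\varepsilon^{-2})$ iteration bound for nonconvex objectives and a linear rate for strongly convex ones.

The max-type nonmonotone rule of Grippo, Lampariello and Lucidi [6] was carried over to multiobjective problems in [7]. The paper [8], which is our starting point, combines this rule with the direction $v(x)$ and studies global and linear convergence. Its motivation is that monotonicity is too restrictive. Worst-case iteration counts do not confirm this. The nonmonotone bound of Pinheiro and Grapiglia [9] is again $O(\varepsilon^{-2})$ for Lipschitz gradients, and Sampaio [10] shows that this order is optimal.

These counts treat $v(x)$ as one operation. For $m=1$ it is one projection onto $C$, but for a vector problem it has to be computed iteratively. We therefore count projections.

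Let $L$ be the smoothness constant, $G$ a bound on the spread of the gradients, and $\Delta$ a bound on the initial gap. Suppose that each iterate must dominate, up to a tolerance $\eta$, all iterates that are more than $M$ steps older. Put
$$H=\eta+\frac{(M+1)\varepsilon^2}{4L},\qquad \mathcal N=\frac{L\Delta}{\varepsilon^2}\cdot\frac{G}{\sqrt{L\min\{H,\Delta\}}}.\tag{1-1}$$
In the deterministic oracle model of Section 2 we prove the following.

- If $G^2\ge L\Delta$ and $\varepsilon$ is small, then $O(\mathcal N)$ projections suffice for every cone. For Lorentz cones and some polyhedral cones of dimension $m\ge\mathcal N$, every method that obeys this rule and evaluates Jacobians only near its iterates needs $\Omega(\mathcal N)$. Thus monotone methods have complexity $\varepsilon^{-3}$, and nonmonotone methods reach $\varepsilon^{-2}$ (Theorems 3.3 and 3.4).
- For strongly convex problems with $K=\mathbb R^m_+$ and many objectives, the gap is exponential: a power of $1/\varepsilon$ against $\log(1/\varepsilon)$ (Theorems 3.5 and 3.6).

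The algorithm spends the permitted nonmonotonicity on making the direction subproblem well conditioned. Its inner solver follows the smoothed prox-linear method of Drusvyatskiy and Paquette [11], which uses Nesterov's smoothing [12] and has complexity of order $\varepsilon^{-3}$, up to logarithms, on composite problems. Smoothing a maximum of objectives around a fixed reference point appears in [13]. Here the reference moves, and the smoothing parameter grows with the decrease already achieved.

The lower bounds use the resisting oracle of Nemirovski and Yudin [14] and a chain in the style of Carmon et al. [15]. Separating the links of a nonconvex chain by long linear chains is an idea of Sun and Hong [16]; see also [17]. Interlacing a chain so that it resists proximal oracles comes from Woodworth and Srebro [18]. Recent related results are an $\Omega(\varepsilon^{-3})$ bound for nonconvex-concave minimax problems [19] and an $\Omega(\varepsilon^{-2})$ projection bound for scalar problems [20]. Those bounds do not distinguish monotone from nonmonotone methods. Our nonconvex instance contains shortcuts, and the proof shows that a nearly monotone method can afford only some of them.

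## 2. Related Definitions and Lemmas

**Definition 2.1.** Write $u\preceq u'$ if $u'-u\in K$. Fix $e\in\operatorname{int}K$, let $K^*$ be the dual cone, and put
$$B=\{y\in K^*:\langle y,e\rangle=1\},\qquad \varphi(u)=\max_{y\in B}\langle y,u\rangle,\qquad F_y=\langle y,F\rangle .$$

The function $\varphi$ is sublinear, and $u\preceq te$ if and only if $\varphi(u)\le t$. Multiplying $F$ and $e$ by the same constant rescales $B$ and leaves the family $\{F_y\}$ unchanged. We therefore assume that $B$ lies in the unit ball about a point $\bar y\in B$. For $K=\mathbb R^m_+$ we take $e=(1,\dots,1)$, so that $B$ is the simplex, and let $\bar y$ be its barycenter.

Given $x_0\in C$, we use three assumptions.

**(A1)** $\nabla F_y$ is $L$-Lipschitz for every $y\in B$.

**(A2)** $\|\nabla F_y(x)-\nabla F_{y'}(x)\|\le G\|y-y'\|$ for all $x\in C$ and $y,y'\in B$.

**(A3)** $\Delta_*:=-\inf_{x\in C}\varphi(F(x)-F(x_0))\le\Delta$.

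Assumption (A2) holds if $\|JF\|\le G$ on $C$. Assumption (A3) holds if $F_y(x_0)-\inf_CF_y\le\Delta$ for some $y\in B$, which need not be known.

**Definition 2.2.** A point $x\in C$ is *$\varepsilon$-critical* if $L\|v(x)\|\le\varepsilon$, where
$$v(x)=\arg\min_{v\in C-x}\Big\{\varphi(JF(x)v)+\tfrac L2\|v\|^2\Big\}.\tag{2-1}$$

This is the stopping test of [8] with $\beta=1/L$ and with the dual cone normalized by $B$.

**Definition 2.3.** A *method* is a deterministic procedure that knows $n$, $K$, $e$, $\bar y$, $x_0$, $\varepsilon$ and the problem constants. It accesses the problem through oracles for the projection $\Pi_C(u)$, the value $F(u)$ and the Jacobian $JF(u)$, where $u\in\mathbb R^n$. Between calls it may declare iterates $x_1,x_2,\ldots\in C$, and its last iterate must be $\varepsilon$-critical. Its total number of calls and iterates must have a bound independent of $n$. Other computation is free.

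The method is *local* if it calls $JF$ only within distance $\varepsilon/L$ of its latest iterate.

**Definition 2.4.** A method is *$(M,\eta)$-monotone* if its iterates always satisfy
$$F(x_k)\preceq F(x_i)+\eta e\qquad\text{whenever }k-i>M.\tag{2-2}$$

**Remark 2.1.** A monotone Armijo method that evaluates Jacobians at its iterates is local and $(0,0)$-monotone, whatever its directions and trial steps. The same holds for steps $\gamma v(x)$ with $0<\gamma\le1$, by (A1), whichever line search selects $\gamma$.

Some locality is needed, since otherwise a method could run a nonmonotone algorithm and declare only its last point. A radius $R\varepsilon/L$ with $R>1$ is covered by applying our lower bounds with $R\varepsilon$ in place of $\varepsilon$.

**Remark 2.2.** Let $K=\mathbb R^m_+$, and let $C_k$ be the componentwise maximum of the last $M+1$ values, as in [8]. For iterates that dominate $x_0$, condition (2-2) with $\eta=0$ implies $F(x_{k+1})\preceq C_k$. The converse fails: if $M\ge1$, a method can keep $C_k=F(x_0)$ by returning to $x_0$ at every second step. This is why we measure memory by (2-2).

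We use two standard results.

**Lemma 2.5** ([21], Theorem 10.34). Let $Q$ be convex with $\Lambda$-Lipschitz gradient, and let $v^*$ minimize $Q$ on a closed convex set containing $0$. Then $I$ steps of FISTA from $0$ use $I$ projections and give a feasible $v$ with
$$Q(v)-Q(v^*)\le 2\Lambda\|v^*\|^2/(I+1)^2.$$

**Lemma 2.6** (see [22], Chapter 12). Let $h$ be convex and 1-Lipschitz, and let $h_\tau(u)=\min_w\{h(u+w)+\|w\|^2/(2\tau)\}$. Then $h_\tau$ is convex, differentiable and 1-Lipschitz, and the minimizer satisfies $\|w\|\le\tau$. Moreover,
$$h-\tau/2\le h_\tau\le h,\qquad (h_\tau)_{\tau'}=h_{\tau+\tau'},$$
$$\tau\|\nabla h_\tau(u)-\nabla h_\tau(u')\|^2\le\langle\nabla h_\tau(u)-\nabla h_\tau(u'),u-u'\rangle .$$

We next describe the problems used in the lower bounds. Split $\mathbb R^n=P\times W$ with $W=\mathbb R^r$, and write $x^W$ for the second component of $x$.

**Definition 2.7.** Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient. We associate two kinds of vector objective with $f$.

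1) Let $\nu$ be a norm on $W$ with $\frac12\|w\|\le\nu(w)\le\|w\|$. Take $m=r+1$, $e=\bar y=(1,0)$, and
$$K_\nu=\{(t,w):\nu(w)\le t\},\qquad F(x)=(f(x),Gx^W).$$
Put $\omega=G\nu$. The Euclidean norm gives the Lorentz cone, and a polyhedral norm gives a polyhedral cone.

2) Take $K=\mathbb R^m_+$ with $m\ge2r$. Let $F$ have the $2r$ components $f(x)\pm Gx^W_i/\sqrt2$, and let any further components equal $f$. Put $\omega=G\|\cdot\|_\infty/\sqrt2$.

In both cases (A1) and (A2) hold, and
$$\varphi(F(x')-F(x))=f(x')-f(x)+\omega(x'^W-x^W),\qquad \varphi(JF(x)v)=\langle\nabla f(x),v\rangle+\omega(v^W).\tag{2-3}$$

**Definition 2.8.** A *stage* is either a ray or a block.

A *ray* is a unit vector $p\in P$. Its generator is $p$, and we put $d=p$ and $a(x)=b(x)=\langle x,p\rangle$.

A *block* consists of orthonormal vectors $p_1,\dots,p_{3N}\in P$ and $q_1,\dots,q_{3N}\in W$. Its generators are
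$$c_j=\tfrac12(p_j+q_j+p_{j+1}-q_{j+1}),\qquad 0\le j\le3N,$$
where vectors with index $0$ or $3N+1$ are zero. We put
$$a(x)=\frac1{\sqrt N}\sum_{j\le N}\langle x,p_j\rangle,\quad b(x)=\frac1{\sqrt N}\sum_{j>2N}\langle x,p_j\rangle,\quad d=\frac1{\sqrt N}\sum_jp_j,\quad \sigma(x)=\Big(\sum_j\langle x,q_j\rangle^2\Big)^{1/2}.$$

For every stage, $a(d)=b(d)=1$ and $\|d\|\le\sqrt3$.

**Lemma 2.9.** Let $C$ be the convex cone generated by finitely many mutually orthogonal stages, let $F$ be as in Definition 2.7, and let $x\in C$.

1) $\Pi_C(u)=\sum_c\langle u,c\rangle_+\,c/\|c\|^2$, where the sum is over all generators.

2) For every stage, $a(x),b(x)\ge0$ and $L\|v(x)\|\,\|d\|\ge-\langle\nabla f(x),d\rangle$.

3) For every block, $|a(x)-b(x)|\le4N\sigma(x)$. If $\langle x,p_{3N}\rangle=0$, then $\langle x,d\rangle\le11N\sigma(x)$. If $x$ is orthogonal to all $p_j$, then it is orthogonal to all $q_j$.

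**Proof.** The generators are mutually orthogonal, which gives 1).

Since $\sum_jc_j=\sum_jp_j$, every stage has $d\in C$ and $d^W=0$. Thus $v(x)+td$ is feasible in (2-1) for $t\ge0$. By (2-3) and optimality, $\langle\nabla f(x)+Lv(x),d\rangle\ge0$. Also, $a$ and $b$ are nonnegative on all generators. This gives 2).

Let the component of $x$ in a block be $\sum_jz_jc_j$ with $z_j\ge0$. Then
$$\langle x,p_j\rangle=\tfrac12(z_{j-1}+z_j),\qquad\langle x,q_j\rangle=\tfrac12(z_j-z_{j-1}).$$
This proves the last claim of 3). It also gives $\langle x,p_{j+1}-p_j\rangle=\langle x,q_j+q_{j+1}\rangle$. Hence $|\langle x,p_i-p_j\rangle|\le2\sqrt{3N}\,\sigma(x)$ for all $i,j$, and summation gives the other two claims. ∎

In the lower bounds, the vectors are chosen while the method runs, by the following rule.

**(R)** Each new vector is a unit vector orthogonal to those already chosen. A new vector of $P$ is also orthogonal to all iterates and all oracle queries so far. A new vector of $W$ is also orthogonal to all projection queries so far. In both cases this includes the query being answered. When the run ends, the remaining vectors are chosen in the same way.

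Our functions $f$ depend on these vectors only through inner products with vectors of $P$, so value calls can always be answered.

A stage is *opened* by choosing $p$, or the first $N$ pairs $(p_j,q_j)$. This determines its functional $a$. An unopened stage contributes nothing to a projection. If exactly the first $j$ pairs of a block have been chosen, then $c_{j+1},\dots,c_{3N}$ will be orthogonal to a projection query. Hence **a projection call can be answered by choosing one more pair of the open block**. Jacobian calls are treated in each proof.

All answers are correct for the completed problem, so the method makes the same run on that problem. The space $P$ can be taken large enough because the number of calls and iterates is bounded independently of $n$. It suffices that $r$ be at least the number of vectors $q_j$ plus the number of projection calls.

## 3. The Algorithm and Its Complexity

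### 3.1. Description of the Algorithm

**Algorithm 1.**

**Step 1 (Initialization).** Choose $M,\eta\ge0$, possibly infinite, and define $H$ by (1-1). Put $\delta=\varepsilon^2/(4L)$ and choose $\delta_0\ge\delta$. Set $g_0=\lambda_0=0$ and $k=0$.

**Step 2 (Reference function).** Put $\tau_k=\frac14\min\{H,\max\{\delta_0,g_k\}\}$ and
$$\varphi_k(u)=\max_{0\le i\le k}\{\varphi(u-F(x_i))-\lambda_i\},\qquad
\Phi_k(u)=\min_w\Big\{\varphi_k(u+w)-\langle\bar y,w\rangle+\frac{\|w\|^2}{2\tau_k}\Big\}.\tag{3-1}$$

**Step 3 (Direction).** Starting from $0$, apply $I_k=\big\lceil\sqrt{8+8G^2/(L\tau_k)}\,\big\rceil$ steps of FISTA, with $\Lambda=L+G^2/\tau_k$, to
$$\min_{v\in C-x_k}Q_k(v),\qquad Q_k(v)=\Phi_k\big(F(x_k)+JF(x_k)v\big)+\tfrac L2\|v\|^2.\tag{3-2}$$
Call the result $v_k$.

**Step 4 (Stopping test).** If $Q_k(0)-Q_k(v_k)\le\delta$, stop at $x_k$.

**Step 5 (Update).** Put $x_{k+1}=x_k+v_k$, $g_{k+1}=-Q_k(v_k)$ and $\lambda_{k+1}=g_{k+1}+\frac32\tau_k$. Increase $k$ and return to Step 2.

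**Remark 3.1.** Each iteration evaluates $F$ and $JF$ once, at $x_k$. Evaluating $\Phi_k$ is a convex problem in $\mathbb R^m$ that does not involve $C$. For $K=\mathbb R^m_+$ it reduces to a projection onto the simplex: $\nabla\Phi_k(u)=\Pi_B(\bar y+(u-r_k)/\tau_k)$, where $r_k$ is the componentwise minimum of the vectors $F(x_i)+\lambda_ie$, $i\le k$.

Write $Q_k^*$ for the minimum in (3-2).

**Lemma 3.1.** Under (A2), $\Phi_k$ is convex, $\varphi_k-\tau_k/2\le\Phi_k\le\varphi_k$, and
$$\Phi_k(u+u')\le\Phi_k(u)+\varphi(u'),\tag{3-3}$$
$$2\big(Q_k(0)-Q_k(v_k)\big)\ \ge\ Q_k(0)-Q_k^*\ \ge\ \tfrac L2\|v(x_k)\|^2.\tag{3-4}$$

**Proof.** Sublinearity gives $\varphi_k(u+u')\le\varphi_k(u)+\varphi(u')$. This implies (3-3), and it shows that $h=\varphi_k-\langle\bar y,\cdot\rangle$ is 1-Lipschitz. Since $\Phi_k=h_{\tau_k}+\langle\bar y,\cdot\rangle$, Lemma 2.6 gives convexity and the two-sided bound.

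By (3-3), $\langle\nabla\Phi_k(u),u'\rangle\le\varphi(u')$ for all $u'$, so $\nabla\Phi_k(u)\in B$. Let $y,y'$ be the gradients of $\Phi_k$ at $F(x_k)+JF(x_k)v$ and $F(x_k)+JF(x_k)v'$. Lemma 2.6 and (A2) give
$$\tau_k\|y-y'\|^2\le\langle JF(x_k)^T(y-y'),v-v'\rangle\le G\|y-y'\|\,\|v-v'\|.$$
Using (A2) again, $\nabla Q_k$ is $(L+G^2/\tau_k)$-Lipschitz. Since $Q_k$ is also $L$-strongly convex, Lemma 2.5 yields
$$Q_k(v_k)-Q_k^*\le\tfrac L4\|v^*\|^2\le\tfrac12\big(Q_k(0)-Q_k^*\big).$$
This is the first inequality in (3-4).

By (3-3), $Q_k(v)-Q_k(0)$ is at most the objective of (2-1). That objective is $L$-strongly convex and vanishes at $0$, so its minimum is at most $-\frac L2\|v(x_k)\|^2$. This gives the second inequality. ∎

**Proposition 3.2.** Assume (A1) and (A2).

1) If Algorithm 1 stops at $x_k$, then $x_k$ is $\varepsilon$-critical.

2) At every iteration $Q_k(0)\le-g_k$. If a step is taken, then $g_{k+1}>g_k+\delta$.

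3) Suppose that $g_1\ge\delta_0$, which is automatic when $\delta_0=\delta$. Then for $0\le i\le k$,
$$F(x_{k+1})\preceq F(x_0)-\tfrac78g_{k+1}e,\qquad F(x_{k+1})\preceq F(x_i)+\Big(\frac H2-(k+1-i)\delta\Big)e.\tag{3-5}$$

**Proof.** Part 1) follows from (3-4), since $2\delta=\varepsilon^2/(2L)$.

By (A1), $\varphi(F(x+v)-F(x)-JF(x)v)\le\frac L2\|v\|^2$. Together with (3-3), this gives
$$\Phi_k(F(x_k+v))\le Q_k(v).\tag{3-6}$$

We prove 2) by induction. First, $Q_0(0)\le\varphi(0)=0$. If $Q_k(0)\le-g_k$ and a step is taken, then $g_{k+1}>\delta-Q_k(0)\ge g_k+\delta$. In particular $\tau_{k+1}\ge\tau_k$.

By (3-6), $\Phi_k(F(x_{k+1}))\le-g_{k+1}$. Let $w$ attain the minimum in (3-1) at $u=F(x_{k+1})$. Since $\|w\|\le\tau_k$, the new term in $\varphi_{k+1}$ satisfies
$$\varphi(w)-\lambda_{k+1}-\langle\bar y,w\rangle+\frac{\|w\|^2}{2\tau_k}\le\tfrac32\tau_k-\lambda_{k+1}=-g_{k+1}.$$
Using the same $w$ in the definition of $\Phi_{k+1}$ gives $Q_{k+1}(0)\le-g_{k+1}$.

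For 3), the bound $\varphi_k\le\Phi_k+\tau_k/2$ yields
$$\varphi(F(x_{k+1})-F(x_i))\le\lambda_i+\tau_k/2-g_{k+1}.$$
For the first inequality in (3-5), use $\lambda_0=0$ and $\tau_k\le g_{k+1}/4$. For the second, use $\lambda_i\le g_i+\frac32\tau_k$, $\tau_k\le H/4$ and part 2). ∎

With $\eta=0$, (3-5) gives $F(x_{k+1})\preceq F(x_{k-\min\{k,M\}})-\frac\delta2e$. For the Pareto order, every step therefore passes the max-type test $F(x_{k+1})\preceq C_k-\frac\delta2e$.

### 3.2. Global Convergence

**Theorem 3.3.** Assume (A1)–(A3) and $\varepsilon^2\le L\Delta$. Algorithm 1 with $\delta_0=\delta$ is local and $(M,\eta)$-monotone, and all its iterates satisfy $F(x_k)\preceq F(x_0)$. It stops at an $\varepsilon$-critical point after at most $6L\Delta/\varepsilon^2$ iterations and $O(L\Delta/\varepsilon^2+\mathcal N)$ projections. The implied constant is absolute.

**Proof.** The order relations follow from (3-5), because $H=\eta+(M+1)\delta$. By (3-5) and (A3), every iterate satisfies $k\delta\le g_k\le8\Delta/7$. Hence the number $S$ of iterations is at most $1+8\Delta/(7\delta)\le6L\Delta/\varepsilon^2$.

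Since $\tau_k\ge\frac18\min\{H,(k+1)\delta\}$,
$$\sum_{k<S}I_k\le\sum_{k<S}\Big(4+\frac{8G}{\sqrt{LH}}+\frac{8G}{\sqrt{L(k+1)\delta}}\Big)\le4S+\frac{8GS}{\sqrt{LH}}+\frac{32G\sqrt S}{\varepsilon}.$$
The last two terms are $O(\mathcal N)$. ∎

The next theorem shows that this bound is sharp when $G^2\ge L\Delta$.

**Theorem 3.4.** There is an absolute constant $c>0$ with the following property. Let $G^2\ge L\Delta$, $\varepsilon^2\le10^{-6}L\Delta$ and $m\ge\mathcal N$, and let $K=K_\nu\subset\mathbb R^m$ be a cone from Definition 2.7. In the worst case over problems satisfying (A1)–(A3):

1) every local $(M,\eta)$-monotone method uses at least $c\,\mathcal N$ projections;

2) every method, with no locality or monotonicity requirement, uses at least $c\,G\sqrt{L\Delta}/\varepsilon^2$ projections.

**Proof.** Rescaling $x$ and $F$ preserves $G/\varepsilon$, $L\Delta/\varepsilon^2$, $L\eta/\varepsilon^2$ and locality. We may therefore take $L=16$ and $\varepsilon=\frac12$. Then $G\ge4\sqrt\Delta$, $\Delta>6400$, and the locality radius is $\frac1{32}$.

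If $H$ is infinite, 1) follows from 2). Otherwise put $J=\lceil256H\rceil$, so that $J>M$, $J\ge\eta$ and $J\le512H$. If $\Delta<6400J$, then $\min\{H,\Delta\}$ is comparable to $\Delta$, and again 1) follows from 2). We first prove 1) for $\Delta\ge6400J$.

*The problem.* Put
$$E=\lfloor\Delta/(9J)\rfloor\ge1,\qquad N=\lfloor G/(320\sqrt J)\rfloor\ge1 .$$
Take $T=2JE$ stages, arranged in $E$ epochs. Each epoch consists of $J$ rays followed by $J$ blocks. Let $C$ be the cone they generate, and let $x_0=0$. Write $a_t,b_t,d_t$ for the objects attached to stage $t$, and put
$$D_l=\sum_{t\text{ in epoch }l}(a_t-b_t).$$
Rays contribute nothing to $D_l$, and $\|\nabla D_l\|=\sqrt{2J}$.

Let $\rho(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-\frac12$ for $s\ge1$. Let $\psi$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $\psi(1+s)=3s^2-2s^3$ for $0\le s\le1$. With $b_0\equiv2$, define
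$$f=\sum_{t=1}^T\Big[\rho(b_t-2)-\rho\big(a_t+\psi(b_{t-1})\big)\Big]+\frac1{2J}\sum_{l=1}^E(D_l-J)_+^2.\tag{3-7}$$

This function is $C^1$ and piecewise polynomial. The functionals $a_t$ are orthonormal, as are the $b_t$, and $0\le\psi'\le\frac32$, $|\psi''|\le6$. On every piece, the second derivative in a unit direction is therefore at most $1+(\frac52)^2+6+2<16$ in absolute value. Thus (A1) and (A2) hold.

On $C$, the $t$-th bracket in (3-7) is at least $(b_t-\frac52)-(a_t+1)$. Also, $-D+(D-J)_+^2/(2J)\ge-\frac32J$ for every real $D$. Since $f(0)\le0$,
$$f(x)-f(0)\ge-9JE\ge-\Delta\qquad(x\in C).\tag{3-8}$$
By (2-3), this gives (A3).

*Points with $b_T=0$ are not $\varepsilon$-critical.* Let $x\in C$ with $b_T(x)=0$, and let $t$ be the first index with $b_t(x)<2$. Along $d_t$, the $t$-th bracket has derivative $-\rho'(a_t+1)=-1$. The next bracket, if there is one, has nonpositive derivative. The other brackets and all $D_l$ are constant. Lemma 2.9 gives $L\|v(x)\|\ge1/\sqrt3>\varepsilon$.

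*The oracle.* Suppose that a method always uses fewer than $EJN/2$ projections. Since $r=m-1\ge4EJN$, rule (R) can be followed.

We keep one open stage $t$, starting with $t=1$. All vectors of earlier stages have been chosen, and none of later stages. To *leave* a stage means to choose its remaining vectors and open the next stage, if any. Stages are left in the following three cases.

- A ray is left when $JF$ is called at a point $u$ with $b_t(u)>1$.
- A block is left after $N$ projection calls have been answered while it is open. Until then at most $2N$ of its pairs are chosen, so $b_t$ vanishes at all queries and iterates.
- If a block of epoch $l$ is open and $JF$ is called at $u$ with $D_l(u)>J$, all remaining stages of that epoch are left. We call this a *shortcut*.

In the first and third cases the new vectors are chosen before the answer is given.

Every Jacobian call can then be answered. Indeed, after these choices the open stage satisfies $b_t(u)\le1$, so $\psi(b_t)$, $\psi'(b_t)$ and $\rho'(b_t-2)$ vanish at $u$. Later brackets have zero gradient because $\rho'(0)=0$. Every unfinished epoch has $D_l(u)\le J$, so its last term in (3-7) has zero gradient. Hence $\nabla f(u)$ involves only chosen vectors.

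While some stage is open, all iterates have $b_T=0$. The method must therefore leave all stages before it stops.

*Counting shortcuts.* Suppose that shortcuts occur in epochs $l_1<\dots<l_S$. Let $x_{k_i}$ be the latest iterate at the time of the $i$-th shortcut, and put $k_0=0$.

When a ray is opened, its vector is orthogonal to all existing iterates. When it is left, locality forces the latest iterate to have $b_t>0$. Each ray therefore requires a new iterate. All $J$ rays of epoch $l_i$ are opened after $x_{k_{i-1}}$ is declared, so
$$k_i-k_{i-1}\ge J>M.$$

By locality, $D_{l_i}(x_{k_i})\ge J-\sqrt{2J}/32\ge J/2$. Lemma 2.9 and the Cauchy–Schwarz inequality, applied over the blocks of this epoch, give
$$\Big(\sum_t\sigma_t(x_{k_i})^2\Big)^{1/2}\ge\frac{\sqrt J}{8N}.$$
The feasible point $x_{k_{i-1}}$ is orthogonal to all $p_j$ of this epoch, and hence to all its $q_j$. Therefore
$$\omega\big(x_{k_i}^W-x_{k_{i-1}}^W\big)\ge\frac G2\cdot\frac{\sqrt J}{8N}\ge20J.$$
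Now (2-2) and (2-3) yield
$$f(x_{k_i})\le f(x_{k_{i-1}})+\eta-20J\le f(x_{k_{i-1}})-19J.$$
By (3-8), $S\le9E/19$.

More than $E/2$ epochs thus contain no shortcut, and each of them takes $JN$ projections. This contradicts the assumption on the method. Finally,
$$\frac{EJN}2\ge\frac12\cdot\frac\Delta{18}\cdot\frac G{640\sqrt J}\ge c\,\mathcal N .$$

*Proof of 2).* Take $T=\lfloor\Delta/6400\rfloor$ blocks and no rays, with $N=\lfloor G/(320\sqrt T)\rfloor\ge1$. Define $f$ by the first sum in (3-7) only. On $C$, Lemma 2.9 gives
$$\sum_t(a_t-b_t)\le4N\sqrt T\,\|x^W\|\le\omega(x^W).$$
Hence $\varphi(F(x)-F(0))\ge-\frac72T\ge-\Delta$, so (A3) still holds.

Jacobian calls at arbitrary points can now be answered without shortcuts, and $r\ge4TN$. As before, the method must leave all $T$ blocks. This takes $TN\ge G\sqrt T/640$ projections, which proves 2). ∎

For fixed $L,G,\Delta$ with $G^2\ge L\Delta$ and $\eta=0$, Theorems 3.3 and 3.4 give the optimal order
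$$\Theta\Big(\varepsilon^{-2}+\frac{\varepsilon^{-3}}{\sqrt{M+1}}\Big)$$
in the worst case over cones. Once $H\ge\Delta$, Algorithm 1 is optimal in this sense among all methods of Definition 2.3.

### 3.3. Linear Convergence

In this subsection we replace (A3) by the following assumption.

**(A4)** Every $F_y$, $y\in B$, is $\mu$-strongly convex, and $\Delta/2\le\Delta_*\le\Delta$.

**Theorem 3.5.** Assume (A1), (A2), (A4) and $\varepsilon^2\le L\Delta$. Run Algorithm 1 with $H=\infty$ and $\delta_0=\max\{\delta,\mu\Delta/(4L)\}$. Then each iteration uses at most $4+12G/\sqrt{\mu\Delta}$ projections, and
$$F(x_k)\preceq F(x_0),\qquad L^2\|v(x_k)\|^2\le4L\Delta\Big(1-\frac\mu{3L}\Big)^k.\tag{3-9}$$
The algorithm stops at an $\varepsilon$-critical point after at most
$$\bar M=1+\frac{3L}\mu\ln\frac{8L\Delta}{\varepsilon^2}$$
steps. In particular, it is $(M,0)$-monotone for every $M\ge\bar M$.

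**Proof.** Put $t=\mu/L$ and let $z\in C$. Strong convexity gives
$$\varphi\big(JF(x_k)(z-x_k)-F(z)+F(x_k)\big)\le-\tfrac\mu2\|z-x_k\|^2.$$
Since $Lt^2=t\mu$, (3-3) yields
$$Q_k^*\le Q_k(t(z-x_k))\le\Phi_k\big(F(x_k)+t(F(z)-F(x_k))\big).\tag{3-10}$$

For $k=0$, (3-10) and (3-3) give $Q_0(0)-Q_0^*\ge t\Delta_*$. By (3-4) and $Q_0(0)\le0$, a first step has $g_1\ge t\Delta/4$, and hence $g_1\ge\delta_0$. Proposition 3.2 now gives $F(x_k)\preceq F(x_0)$. The bound on the projections follows from $\tau_k\ge\mu\Delta/(16L)$.

Put $\Psi_k^*=\inf_C\Phi_k\circ F$ and $\Gamma_k=-g_k-\Psi_k^*$. Then $\Gamma_0\le\Delta+\tau_0/2\le2\Delta$. By (3-4), (3-6) and $Q_k(0)\le-g_k$,
$$\tfrac L2\|v(x_k)\|^2\le Q_k(0)-Q_k^*\le\Gamma_k.\tag{3-11}$$

Convexity in (3-10) gives $Q_k^*\le(1-t)Q_k(0)+t\Psi_k^*$. Together with (3-4), this shows that every step satisfies
$$g_{k+1}-g_k\ge t\,\Gamma_k/2.$$

We also have $\varphi_{k+1}\ge\varphi_k$ and $0\le\tau_{k+1}-\tau_k\le(g_{k+1}-g_k)/4$. Lemma 2.6 therefore gives $\Phi_{k+1}\ge\Phi_k-(g_{k+1}-g_k)/8$. Hence
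$$\Gamma_{k+1}\le\Gamma_k-\tfrac78(g_{k+1}-g_k)\le(1-t/3)\,\Gamma_k.$$
With (3-11), this proves (3-9). The algorithm stops once $\Gamma_k\le\delta$, which gives the bound $\bar M$. ∎

With a short memory, no local method has a comparable guarantee uniformly in $m$, even for the Pareto order.

**Theorem 3.6.** Let $K=\mathbb R^m_+$, $\mu=L/2$ and $L\Delta\ge1100\cdot256^M\varepsilon^2$. Let $N$ be a positive integer with
$$N\le\min\Big\{\frac m8,\ \Big(\frac{G}{2\cdot10^4\cdot256^M\,\varepsilon}\Big)^{2/3}\Big\}.$$
Then every local $(M,0)$-monotone method uses more than $N$ projections on some problem satisfying (A1), (A2) and (A4).

**Proof.** Rescale so that $L=\varepsilon=1$. Put $R=33\cdot16^M$, so that $\Delta\ge R^2$.

*The problem.* Use Definition 2.7, case 2), with $r=4N$. Let stages $0,\dots,M$ be rays and stage $M+1$ a block, and let $C$ be the cone they generate. The vector $d_0$ is fixed in advance, and $x_0=\sqrt\Delta\,d_0$. Put
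$$\zeta_1=(a_1-a_0+R)_+,\qquad\zeta_i=(a_i+a_{i-1}-1)_+\quad(2\le i\le M+1),$$
$$f(x)=\tfrac12\|x\|^2-\tfrac1{16}\sum_{i=1}^{M+1}\zeta_i(x)^2.\tag{3-12}$$
The subtracted function is convex with a $\frac12$-Lipschitz gradient. Hence $f$ is $\frac12$-strongly convex with a 1-Lipschitz gradient. Moreover,
$$f(x)\ge\tfrac12\|x\|^2-\tfrac1{16}(2\|x\|+R)^2\ge-R^2/8.\tag{3-13}$$
Since $f(x_0)=\Delta/2$ and $f(0)\le0$, (A4) holds.

*Critical points.* Let $x\in C$ satisfy $\|v(x)\|\le1$. Problem (2-1) separates along $d_0$, and $\langle\nabla f(x),d_0\rangle\ge a_0(x)$. The component of $v(x)$ along $d_0$ is therefore $-a_0(x)$. Thus $a_0(x)\le1$ and $\zeta_1(x)\ge32\cdot16^M$.

For $1\le i\le M$, Lemma 2.9 gives $a_i-\zeta_i/8\ge\langle\nabla f(x),d_i\rangle\ge-1$. Hence
$$\zeta_{i+1}\ge\zeta_i/8-2\ge\zeta_i/16\qquad\text{whenever }\zeta_i\ge32.$$
By induction, $\zeta_{M+1}(x)\ge32$. Applying Lemma 2.9 to the block, we obtain
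$$\langle x,d_{M+1}\rangle\ge\zeta_{M+1}(x)/8-\sqrt3>2.\tag{3-14}$$

*The oracle.* Follow rule (R). Whenever $JF$ is called at a point $u$ with $\zeta_i(u)>0$, where $i$ is the first unopened stage, open that stage before answering. For every stage $j$ that remains unopened, $\zeta_j(u)=0$, so $\nabla f(u)$ is determined.

Suppose that the method always uses at most $N$ projections. Then $p_{3N}$ is still unchosen when it stops. By (3-14) and Lemma 2.9, its last iterate $x_k$ satisfies $\|x_k^W\|\ge2/(11N)$. Hence
$$\omega(x_k^W)\ge\frac{G\|x_k^W\|}{\sqrt{8N}}\ge\frac G{16N^{3/2}}>R^2.\tag{3-15}$$

By (3-14), the block was opened before $x_k$ was declared. Let $x_j$ be the latest iterate when stage 1 was opened. It is feasible and orthogonal to all vectors of $P$ in stages $1,\dots,M+1$, so $x_j=s\,d_0$ with $s\ge0$. The query that opened stage 1 had $a_0<R$, so locality gives $s<R+1$.

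For $1\le i\le M$, opening stage $i+1$ requires a query with $a_i>1$. By locality, this requires an iterate declared after stage $i$ was opened. Therefore $k-j\ge M+1$.

Now (2-2), (2-3) and (3-13) give
$$\omega(x_k^W)\le f(x_j)-f(x_k)\le\tfrac12(R+1)^2+\tfrac18R^2\le R^2,$$
which contradicts (3-15). ∎

Fix $L,G,\Delta$ and $\mu=L/2$, and let $\varepsilon\to0$. By Theorem 3.6, local monotone methods need $\Omega(\min\{m,\varepsilon^{-2/3}\})$ projections. With $M\le\frac1{16}\log_2(1/\varepsilon)$, they still need $\Omega(\min\{m,\varepsilon^{-1/3}\})$. By Theorem 3.5, a memory $M=O(\log(1/\varepsilon))$ brings the count down to $O(\log(1/\varepsilon))$ for all $m$.

## 4. Conclusion

When the cost of a vector projected gradient method is measured in projections, monotonicity has a price that iteration counts do not show. For deterministic local methods, the optimal worst-case nonconvex complexity is the quantity $\mathcal N$ in (1-1), under the conditions of Theorem 3.4. It falls from $\varepsilon^{-3}$ to $\varepsilon^{-2}$ as the memory or the tolerance grows. For strongly convex problems with many objectives, logarithmic memory turns a polynomial projection count into a logarithmic one. In both cases the output still dominates the starting point.

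The separations require a large objective space. The nonconvex one is proved for the cones $K_\nu$, and we have not proved it for the Pareto order with polynomially many objectives. Randomized methods and the sharp dependence on $m$ are also not settled here.
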